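# Randomized Algorithms for Sheet Metal Nesting to Within a Fraction of a Sheet

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper studies which of $n$ orders to nest (batch) on a punch press when total area determines the number of sheets. The heuristic of Herrmann and Delalio can lose almost the cost $R$ of one sheet. For integer data, we give a randomized algorithm that, with high probability, loses at most $\epsilon R$. It runs in time $\tilde O(n+\epsilon^{-\rho})$, where $\rho$ is any exponent achieved for (min,+)-convolution (1.834 is known) and $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$, and the data. Direct use of the fastest knapsack approximation scheme takes time $\tilde O((n/\epsilon)^{\rho})$. The algorithm also prepares an answer for every amount of area committed in advance. For that task, no smaller exponent is possible without faster convolution.**

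Keywords—**Sheet metal punching, Batch processing, Approximation schemes, Knapsack, Convolution.**

## I. Introduction

A punch press can make the parts of an order on sheets sheared for that order, or it can make several orders together on standard sheets. The second option saves setups and shearing. However, a standard sheet must be paid for even when most of it stays empty.

*Definition 1:* A *nest* is a set of orders, all of one material and thickness, that share one setup and one supply of standard sheets.

Herrmann and Delalio [1] formulated the problem of choosing the cheapest nest and showed that it is NP-hard. They gave a dynamic program with effort $O(nA)$, where $n$ is the number of orders and $A$ is the usable area of a sheet. Their main theorem states that a linear-time heuristic, called Simple, exceeds the optimal cost by less than the cost $R$ of one sheet. This bound is tight for Simple, whose relative error is unbounded.

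We will prove that, for integer data, a randomized algorithm reduces the error to $\epsilon R$ in time $\tilde O(n+\epsilon^{-\rho})$. Its relative error is also at most $\epsilon$. Here $\rho$ is an exponent for (min,+)-convolution, defined in Section III. With the elementary value $\rho=2$, near-linear time gives error $R/\sqrt n$. With the known value $\rho=1.834$, it gives error at most $R/n^{0.545}$.

We know of no later improvement stated for this model, but progress on the knapsack problem applies to it. Chen, Lian, Mao, and Zhang [2] and Mao [3] achieved relative error $\epsilon$ for knapsack in time $\tilde O(n+\epsilon^{-2})$. Alman and Vassilevska Williams [4] presented truly subquadratic convolution, and Zhou [5, Lemma 3.9] derives the exponent 1.834 from an algorithm of Liu. The closest work is by Chen, Lian, Mao, and Zhang [6], whose deterministic knapsack scheme runs in time $\tilde O(n+\epsilon^{-\rho})$. Nesting is a knapsack problem whose optimal profit can be of order $nR$, so that scheme reaches error $\epsilon R$ in time $\tilde O((n/\epsilon)^\rho)$. We replace this product by a sum. Section V-B compares our results with exact algorithms [5, 7].

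Several ideas come from earlier work. Passing from the linear program to a cyclic group is Gomory's group relaxation [8]. Section IV has the same outline as [6]: separate items that lie near an arithmetic progression, exchange items across a cut in the efficiency order, and recurse on selections and omissions. Such exchanges go back to Jin [9]. We also use Bringmann's two-level random partition [10], which Cygan et al. [11] applied to knapsack, and hashing of sparse convolutions by random primes (see [12]). The contributions here are a reduction from nesting to a few knapsack problems with an exact congruence modulo some $q$, and a method that enforces the congruence while lengthening the convolutions by only a factor $\tilde O(q)$.

Section II illustrates the difficulty. Section III formulates the problem, and Section IV solves the knapsack problem with a congruence. Section V presents the nesting algorithm and its error bound. Section VI concludes, and the Appendix gives reductions in the opposite direction.

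## II. Dynamic Nesting

In dynamic nesting, planners choose a new nest each period from the orders on hand. As in [1], we treat one group of compatible orders and assume that parts fit whenever the total area suffices. We do not consider geometric layout.

One might try to improve Simple by changing a few of its decisions. To see why this fails, let $t$ be odd, let $A=R=4t$, and let the nest setup be free. One order has area $t$ and is too expensive to process separately. There are $t$ further orders, each with area $2t+1$ and separate cost $2t+1$.

Simple nests only the first order and wastes three quarters of a sheet. Adding $i$ further orders leaves waste $t-i$ if $i$ is odd and $3t-i$ if $i$ is even. The excess over the optimal cost equals the waste. Thus, a nest within $R/8$ of the optimum must add at least $t/2$ orders and about $t/4$ sheets.

The example has a special structure. Each optional cost is close to a multiple of $R/2$, so only a parity and a sum of small remainders matter. We will show that structure of this kind can always be found. After an inexpensive replacement, every solution splits into a few parts. In each part, only a residue modulo some $q=\tilde O(1/\epsilon)$ and a remainder of magnitude $\tilde O(R/q)$ matter. At precision $\epsilon R$, these take $\tilde O(1/\epsilon)$ values together.

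## III. Problem Formulation

### A. Notation

Order $j$ has area $O_j\ge1$ and costs $F_j\ge0$ if processed separately. A standard sheet has usable area $A\ge1$ and costs $R\ge1$. Setting up a nest costs $S\ge0$. All of these data are integers. For any quantity $x_j$, write $x(I)=\sum_{j\in I}x_j$.

We allow an integer area $b\in[0,A]$ to be committed to the nest in advance, for example by a rush order. Nesting the set $X$ then costs

$$C_b(X)=\sum_{j\notin X}F_j+\left\lceil\frac{b+O(X)}{A}\right\rceil R+YS,$$

where $Y=0$ if $b=0$ and $X=\emptyset$, and $Y=1$ otherwise. The problem of [1] is to minimize $C=C_0$. Let $X^*$ be a minimizer.

Let $U\ge2$ bound $n$, $1/\epsilon$, and all the data. The notation $\tilde O$ hides factors $(\log U)^{O(1)}$. *With high probability* means with probability at least $1-U^{-c}$ for any prescribed constant $c$. All numbers that the algorithms handle, including the parameters of the lemmas, are rationals with $O(\log U)$ bits.

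*Definition 2:* The (min,+)-convolution of integer sequences $x$ and $y$ of length $N$ is $z_l=\min_{i+j=l}(x_i+y_j)$. A number $\rho\in[1,2]$ is a *convolution exponent* if $z$ can be computed, deterministically or with bounded error, in time $N^\rho$ times a polynomial in $\log N$ and the bit length of the entries.

Fix such a $\rho$. By repetition, we may assume that all convolutions are correct with high probability. We often use the inequality $\sum s_i^\rho\le(\sum s_i)^\rho$.

### B. Linear Programming Relaxation

Let $T_j=RO_j/A-F_j$ and $W=\{j:T_j<0\}$. Simple nests either $W$ or nothing. We describe a nest by the set $I$ of orders on which it differs from $W$, so that $X=W\triangle I$. Put

$$c_j=|T_j|,\qquad a_j=\begin{cases}F_j&j\in W,\\-F_j&j\notin W.\end{cases}$$

Let $\phi_b(I)$ be the cost of $W\triangle I$ with $Y$ set to 1. Without the ceiling, this cost would be $\sum_jF_j+T(W)+S+Rb/A+c(I)$. Therefore, $\phi_b(I)$ is the least integer $z$ such that

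$$z\ge\sum_jF_j+T(W)+S+\frac{Rb}{A}+c(I),\qquad z\equiv S+\sum_{j\notin W}F_j+a(I)\pmod R .$$

For an integer $d$, we say that $I'$ *replaces $I$ with drift $d$* if

$$a(I')\equiv a(I)+d\pmod R\quad\text{and}\quad c(I')\le c(I)+d .$$

In this case,

$$\phi_b(I')\le\phi_b(I)+d\quad\text{for every }b. \tag{1}$$

Drifts add under successive replacements and under replacements within disjoint groups of orders.

For comparison with earlier work, we also record the knapsack formulation. Suppose that the setup is paid, and charge each order for the $\lfloor O_j/A\rfloor$ whole sheets that it fills. An order whose net saving is nonpositive can be left out, and one whose net saving is at least $R$ can be nested. Now buy $n$ further sheets, and add $n$ items of weight $A$ and profit $R$ that represent returned sheets. The resulting knapsack instance has at most $2n$ items, weights at most $A$, and profits at most $R$.

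### C. Dynamic Programming

Our subproblems concern *items*. Item $j$ has a *label* $r_j\in\mathbb Z_q$, an integer *size* $p_j$, and an integer *weight* $w_j$ of either sign.

*Definition 3:* A set $I'$ is an *$E$-substitute* for $I$ if
$$r(I')=r(I),\qquad |p(I')-p(I)|\le E,\qquad w(I')\le w(I).$$

Errors add under successive substitutions and disjoint unions. It suffices to achieve error $\tilde O(E)$ in place of $E$, since dividing $E$ by a power of $\log U$ changes only the hidden factors in our bounds.

The *mirror* of an item is $(-r_j,p_j,-w_j)$. For subsets of an item set $V$, the set $J'$ is an $E$-substitute for $J$ in the mirrored items exactly when $V\setminus J'$ is one for $V\setminus J$ in the original items.

A *table* is a list of subsets. Each entry stores its totals and pointers to the entries from which it was formed. A subset can thus be recovered within the time used to build the table. For $u>0$, a *cell* is a set $\{r\}\times[iu,(i+1)u)$ with $r\in\mathbb Z_q$ and $i\in\mathbb Z$. A set $I$ *occupies* the cell containing $(r(I),p(I))$.

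*Lemma 1 (Merging):* Let $\mathcal T_1$ and $\mathcal T_2$ be tables on disjoint item sets. Suppose that the unions $I_1\cup I_2$ with $I_i\in\mathcal T_i$ occupy at most $s$ cells, where $s$ is given. In time $\tilde O(|\mathcal T_1|+|\mathcal T_2|+s^\rho)$, one can find at most $4s$ of these unions that, with high probability, include a $2u$-substitute for every one of them.

*Proof:* Give an entry the key $2q\lfloor p(I)/u\rfloor+r(I)$, with $0\le r(I)<q$. Each occupied cell accounts for at most four sums of two keys. Pairs with the same key sum have equal labels, and their sizes differ by less than $2u$. It therefore suffices to find a lightest pair for each key sum.

A nonzero difference of key sums has $O(\log U)$ prime factors. Hence, for a random prime $z$ of suitable magnitude $\tilde O(s)$, a given key sum is congruent to no other modulo $z$ with probability at least $1/2$. For each table, form an array holding the least weight in each residue class of keys, with a large number for an empty class. Compute the cyclic (min,+)-convolution by folding the ordinary one. Replacing the entries $x_i,y_j$ by $zx_i+i,\ zy_j$ reveals the minimizing pairs.

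This finds a lightest pair for every key sum that has no collision. Repeat $O(\log U)$ times, and keep the lightest pair found for each key sum. ■

If all unions have size at most $D$ in absolute value, we may take $s=O(q(1+D/u))$. We use this bound unless another is stated. The proof needs only that labels, sizes, and weights add when two entries are combined.

## IV. Knapsack with a Congruence

This section builds a short table containing a substitute for every set of bounded size.

### A. Bundles

A *character* of a finite abelian group $\Gamma$ is a homomorphism to $\mathbb R/\mathbb Z$. Write $\|x\|$ for the distance from $x$ to the nearest integer. Let $m$ be an integer equal to a sufficiently large constant times $\log U$, rounded up, and put

$$M=4m^4,\qquad L=3M.$$

Every group below has order $(mU)^{O(1)}$, so we may assume that $2^m\ge4|\Gamma|$.

Suppose that each item $j\in V$ carries an element $a_j\in\Gamma$. Let $\mathcal X$ be a nonempty list of characters. Each $\chi\in\mathcal X$ comes with a set $V_\chi\subseteq V$ of *eligible* items. We assume that evaluating a character and testing eligibility take time $\tilde O(1)$.

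*Lemma 2:* Given an integer $k\ge1$, one can find in time $\tilde O(|V|+|\mathcal X|)$ characters $\chi_0,\ldots,\chi_t\in\mathcal X$, with $t\le M$, and disjoint *bundles* $B_i\subseteq V_{\chi_i}$ of at most $k$ items each, for $1\le i\le t$, with the following property.

Put $B=B_1\cup\cdots\cup B_t$ and $B_0=V_{\chi_0}\setminus B$. Call $I\subseteq V$ *flat* if

$$\sum_{j\in I\cap B_i}\|\chi_i(a_j)\|\le L\qquad(0\le i\le t).$$

Then every subset of $B$ is flat, and one of the following holds.

(a) Every set of at most $k$ items is flat.

(b) Every set of at most $2|B|$ items is flat, and

$$\prod_{i=1}^t\left|\cos\bigl(\pi\chi(a(B_i))\bigr)\right|\le2^{-m}\quad\text{for all }\chi\in\mathcal X. \tag{2}$$

*Proof:* Run $4m^3$ phases. Each phase repeats the following steps.

1. Find $\chi\in\mathcal X$ such that $\|\chi(a(B_i))\|<1/(4m)$ for every bundle formed in the current phase. If there is none, end the phase.
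2. Represent each $\chi(a_j)$ in $(-1/2,1/2]$. Among the unused items eligible for $\chi$, find by sorting a smallest set whose values have one sign and absolute total at least $1/4$.
3. If there is no such set with at most $k$ items, set $\chi_0=\chi$ and stop the whole procedure. Otherwise, make this set the next bundle, with character $\chi$.

By minimality, the absolute total of a bundle lies in $[1/4,1/2]$. Thus $\|\chi_i(a(B_i))\|\ge1/4$, and subsets of $B$ are flat.

A phase forms fewer than $m$ bundles, by the usual counting argument for dissociated sets [13]. Indeed, suppose that it forms $m$. Take two different subsets of their indices, and let $l$ be the first index on which they differ. At $a(B_l)$, the character $\chi_l$ has norm at least $1/4$, while each later character of the phase has norm below $1/(4m)$. So the two subsets have different character sums. This gives $2^m>|\Gamma|$ distinct characters, which is impossible. The bounds on $t$ and on the time follow.

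If the procedure stops in Step 3, any set of at most $k$ items of $B_0$ has total norm below $1/2$. This gives (a).

Otherwise, all phases finish. Each phase contains, for each $\chi\in\mathcal X$, a bundle with $\|\chi(a(B_i))\|\ge1/(4m)$. Since $|\cos\pi x|\le\exp(-4\|x\|^2)$, the product in (2) is at most $\exp(-m)$.

In this case let $\chi_0$ be the character of a largest bundle, which has $\mu$ items. All items of $B_0$ were available when that bundle was chosen. Hence fewer than $\mu$ of them with one sign have total norm below $1/4$, and any $\mu$ of them have total norm below $3/2$. Since $2|B|\le2M\mu$, any set of at most $2|B|$ of them has total norm at most $3M$. This gives (b). ■

Call $I$ *large* if (b) holds and $|I|\ge2|B|$. Every set of at most $k$ items is then flat or large. If $\mathcal X$ is empty, we form no sets $B_i$, put $B=\emptyset$, and call every set large. Condition (2) is then vacuous.

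### B. Flat Sets

In this subsection and the next, all sizes lie in $[P,2P)$ for a positive integer $P$. Given an integer $k\ge1$ and a tolerance $E>0$, put

$$Q=q(1+Pk/E).$$

Call a table *short* if it has $\tilde O(Q)$ entries, each with $\tilde O(k)$ items.

*Lemma 3:* Let all labels of $V$ lie in a subgroup $H$ of index $\iota$ in $\mathbb Z_q$. Let $\xi$ be a character of $H$ of order $o$, let $|\theta|\le L/E$, and put $\nu_j=\|\xi(r_j)+\theta p_j\|$. Suppose that

(i) $o|\theta|P\ge1/8$, or

(ii) $\nu_j\ge1/(32\iota o)$ for every $j\in V$.

In time $\tilde O(|V|+Q^\rho)$, one can build a short table that, with high probability, contains an $E$-substitute for every $I$ with $|I|\le k$ and $\nu(I)\le L$.

*Proof:* Assign item $j$ to class $h$, where $h$ is the largest power of two such that $h\le k$ and $h\nu_j\le L$. The set $I$ has at most $2h$ items in class $h$, because either $2h>k$ or every item of the class has $\nu_j>L/(2h)$. There are $O(\log U)$ classes, and their tables can be merged at the end. We therefore consider one nonempty class and a fixed $I$.

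Distribute the items at random among $h$ bins. By a Chernoff bound, with high probability each bin receives at most $\ell$ items of $I$, where $\ell=O(\log U)$ is a power of two. Distribute each bin at random among $\ell^2$ sub-bins. This separates its items of $I$ with probability at least $1/2$.

The table of a sub-bin consists of the empty set and the singletons. Merge the sub-bins of each bin along a complete binary tree. Repeat the second distribution and these merges $O(\log U)$ times, and pool the results for each bin. Then merge the bins along a complete binary tree.

A merge spanning $\kappa$ sub-bins forms sets of at most $\kappa$ items. For this merge use $u=E'\kappa/h$, where $E'$ is $E$ divided by a suitable power of $\log U$. For each $\kappa$, the construction of a substitute for $I$ passes through $h\ell^2/\kappa$ merges. Together they contribute error $2\ell^2E'$. The total error is therefore $\tilde O(E')$, as required.

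It remains to count cells. A union formed in this merge has size in $[0,2P\kappa]$ and satisfies $\|\xi(r)+\theta p\|\le L\kappa/h$. Also, $|\theta|u\le L\kappa/h$. Every point $(r,y)$ of an occupied cell therefore satisfies

$$\|\xi(r)+\theta y\|\le\beta,\qquad\text{where }\beta=2L\kappa/h.$$

For real $y$, let $\psi(y)$ count the $r\in H$ that satisfy this inequality. The number of occupied cells is at most

$$\frac1u\int_0^{2P\kappa+u}\psi(y)\,dy.$$

The character $\xi$ takes each multiple of $1/o$ exactly $|H|/o$ times. In case (i), $\psi$ thus has period $1/(o|\theta|)\le8P$, and its mean is at most $2\beta|H|$. In case (ii), we have $h\le32L\iota o$, so $1/o\le16\iota\beta$ and

$$\psi(y)\le|H|(2\beta+1/o)\le18\beta q.$$

In either case, Lemma 1 applies with

$$s=18\beta q\,(10P\kappa/u+1)=\tilde O(Q\kappa/h).$$

There are $\tilde O(h/\kappa)$ merges for each $\kappa$, so the values of $s$ sum to $\tilde O(Q)$. Each is at least 1, so this also bounds the number of merges. The time bound follows.

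Finally, it suffices to provide a substitute for one lightest admissible $I$ for each pair $(r(I),p(I))$. There are $U^{O(1)}$ pairs, so a union bound covers all admissible sets at once. ■

### C. An Exchange Argument

The next lemma needs no flatness assumption. Instead, a substitute may draw on a supply $\Phi$ of items with lower weight per unit size. The table does not depend on $\Phi$.

*Lemma 4:* Let $\lambda$ be given, with $w_j\ge\lambda p_j$ for all $j\in V$. In time $\tilde O(|V|+Q^\rho)$, one can build a short table $\mathcal T$ on $V$ that has the following property with high probability.

Let $I\subseteq V$ have at most $k$ items. Let $\Phi$ be any set of items outside $V$, with sizes in $[P,2P)$ and $w_j\le\lambda p_j$, such that $p(\Phi)\ge p(I)+E$. Then $I'\cup\Phi'$ is an $E$-substitute for $I$ for some $I'\in\mathcal T$ and $\Phi'\subseteq\Phi$.

*Proof:* Put $\bar w_j=w_j-\lambda p_j$. We first assume that the $\bar w_j$ on $V$ are all zero or all lie in one interval $[\gamma,2\gamma)$. For this case, we obtain error $\tilde O(E)$ under the weaker hypothesis

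$$p(\Phi)\ge p(I)+E-2P. \tag{3}$$

*Construction.* Let $H$ be a subgroup of index $\iota$ that contains all labels of $V$. Initially, $H=\mathbb Z_q$. Put

$$\Delta=2P\iota,\qquad v=\lfloor E/m\rfloor+1,\qquad e=m(v-1),\qquad N=2PkM+e+2 .$$

Thus $e\le E<mv$. Let $\Gamma=H\times\mathbb Z_N$, and let item $j$ carry the element $(r_j,p_j)$. The characters of $\Gamma$ have the form $\xi(r)+\theta p$, where $\theta\in(-1/2,1/2]$ is a multiple of $1/N$.

Call a character *high* if $|\theta|\ge1/v$. Call it *low* if $\xi=0$ and $|\theta|<1/(16\Delta)$. Let $\mathcal X$ consist of the characters that are neither. Then $|\mathcal X|\le q(2N/v+1)=\tilde O(Q)$, and its members have $|\theta|<m/E\le L/E$.

For a member of $\mathcal X$, let $o$ be the order of $\xi$, and define eligibility as follows.

- If $o|\theta|P\ge1/8$, all items are eligible. Condition (i) of Lemma 3 holds.
- If $o|\theta|P<1/8$ and $\xi=0$, all items are eligible. Here $1/(32\iota)\le|\theta p_j|<1/4$, so (ii) holds.
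- If $o|\theta|P<1/8$ and $\xi\ne0$, the items with $\xi(r_j)\ne0$ are eligible. They have $\nu_j\ge1/o-1/(4o)$, so (ii) holds for them.

If $\mathcal X$ is empty, return the table $\{\emptyset\}$. Otherwise, apply Lemma 2, and then apply Lemma 3 to each of $B_0,\ldots,B_t$ with its own character.

Let $V'=V\setminus(B\cup B_0)$. If $V'$ is nonempty, then $\chi_0$ is of the third kind, and the labels of $V'$ lie in a proper subgroup of $H$. Treat $V'$ recursively with that subgroup and the same $k$ and $E$. Add the empty set to each table, and merge the tables with $u=E$.

There is only one recursive call, and the depth is at most $\log_2q$. Hence we merge $\tilde O(1)$ short tables in all, and the bounds on time and length hold.

*Sets that are not large.* Such a set $I$ is flat. Each $I\cap B_i$ has a substitute in its table, and induction applies to $I\cap V'$ with the same $\Phi$.

*Large sets.* For a large $I$, we will find a union of bundles $J$ and a set $\Phi'\subseteq\Phi$ such that $J\cup\Phi'$ is an $E$-substitute for $I$. This suffices. The set $J$ is flat, avoids $V'$, and has at most $|B|\le k$ items, so the table contains a substitute for it.

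We claim that there is an integer $y_1\ge0$ with the following property. For every $r\in H$ and every integer $y\in[y_1,y_1+\Delta]$, some union of bundles $J$ satisfies

$$r(J)=r,\qquad y-e\le p(J)\le y. \tag{4}$$

To prove this, form $J$ by including each bundle independently with probability $1/2$. Independently, let $\eta$ be the sum of $m$ independent uniform variables on $\{0,\ldots,v-1\}$. Let $f$ be $|\Gamma|$ times the probability mass function of $(r(J),p(J)+\eta)$ on $\Gamma$.

By (2), the Fourier coefficient of this distribution at any $\chi\in\mathcal X$ has modulus at most $2^{-m}$. The same holds at a high character, since each summand of $\eta$ contributes a factor at most $1/(2v|\theta|)\le1/2$. Fourier inversion therefore gives

$$|f(r,y)-g(y)|\le|\Gamma|2^{-m}\le1/4,$$

where $g$ is the contribution of the low characters.

On the real line, $g$ is a real trigonometric polynomial with mean 1, so $\max|g|\ge1$. Bernstein's inequality [14] states that a trigonometric polynomial whose terms $\exp(2\pi i\theta y)$ have $|\theta|\le\theta_0$ satisfies $\max|g'|\le2\pi\theta_0\max|g|$. Here $\theta_0=1/(16\Delta)$. Thus $|g|\ge1-\pi/8>1/2$ within distance $\Delta$ of a maximizer of $|g|$.

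It follows that $f(r,y)>0$ for all $r\in H$ and for $\Delta+1$ consecutive integers $y$. Since $0\le p(J)+\eta\le N-2$, none of these integers is congruent to $N-1$. After a shift by a multiple of $N$, they all lie in $[0,N-2]$, where congruence modulo $N$ is equality. As $0\le\eta\le e$, the claim follows.

We now use $\Phi$ to reach this interval. Any $\iota$ items contain a nonempty subset whose label sum lies in $H$, since two of their $\iota+1$ prefix sums agree modulo $H$. Remove such *blocks* from $\Phi$ until fewer than $\iota$ items remain. Each block has size at most $\Delta$. By (3), the blocks have total size at least $p(I)+E-\Delta$.

Since $I$ is large, $|I|\ge2|B|$, and hence

$$p(B)\le p(I),\qquad\bar w(B)\le\bar w(I).$$

Let $y_0=p(I)$ if $\lambda\ge0$, and let $y_0=p(I)+e$ otherwise. Starting from the empty set, add blocks to $\Phi'$ until $y=y_0-p(\Phi')$ is at most $y_1+\Delta$. This happens at the latest when all blocks have been added. Put $r=r(I)-r(\Phi')$, which lies in $H$.

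If $y\ge y_1$, choose $J$ from (4). If $y<y_1$, then no block was added, and we choose $J$ from (4) at the point $y_1$. This set also satisfies (4) at $y$, because

$$y-e\le y_1-e\le p(J)\le p(B)\le p(I)\le y .$$

In both cases, $J\cup\Phi'$ has label $r(I)$. The difference $\delta=p(J)+p(\Phi')-p(I)$ satisfies $|\delta|\le e$ and $\lambda\delta\le0$. Therefore,

$$w(J\cup\Phi')\le\bar w(J)+\lambda\bigl(p(I)+\delta\bigr)\le\bar w(I)+\lambda p(I)=w(I).$$

*General weights.* Split $V$ into $O(\log U)$ classes $V_i$, in each of which the $\bar w_j$ are zero or lie in one interval $[\gamma,2\gamma)$. Build and merge their tables with tolerance $E_1$, equal to $E$ divided by a sufficiently large power of $\log U$.

Given $I$ and $\Phi$, assign to each class in turn a maximal unassigned subset of $\Phi$ of size at most $p(I\cap V_i)+E_1$. These quotas sum to at most $p(\Phi)$, so each is met to within $2P$. Thus (3) holds for each class with its own share of $\Phi$, and the total error is at most $E$. ■

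### D. The Recursion

We first treat the case in which sizes do not matter.

*Lemma 5:* In time $\tilde O(|V|+q^\rho)$, one can find, with high probability, a lightest subset of $V$ for every attainable label sum.

*Proof:* Suppose first that all weights are nonnegative. Give every item size 1, and apply Lemma 4 with $P=1$, $\lambda=0$, and $k=E=|V|$. Then $Q=2q$. Take $\Phi$ to be $2|V|$ fictitious items of label 0, size 1, and weight 0. The lemma shows that every $I$ is matched by an entry with the same label and no greater weight.

Treat the items of negative weight by mirroring and taking complements. Merge the two tables with all sizes set to zero. ■

*Lemma 6:* Let the items of $V$ have arbitrary integer sizes, let $D,E>0$, and put $Q'=q(1+D/E)$. In time $\tilde O(|V|+Q'^\rho)$, one can build a table of $\tilde O(Q')$ entries that, with high probability, contains an $E$-substitute for every $I$ with $\sum_{j\in I}|p_j|\le D$.

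*Proof:* Discard the items with $|p_j|>D$, and use Lemma 5 for those of size zero. Split the others into $O(\log U)$ classes by the sign of $p_j$ and the power of two $P$ with $|p_j|\in[P,2P)$. Every entry built below has size $\tilde O(D+E)$ in absolute value, so the tables of the classes can be merged at the end. Negating all sizes preserves substitutes. We may therefore assume that $p_j\in[P,2P)$, with $P\le D$.

We use two procedures that call each other. Full$(V)$ provides substitutes for all subsets of $V$. Cut$(V,D)$ requires $p(V)\ge D+E$ and provides substitutes for subsets of size at most $D$.

Cut$(V,D)$ performs the following steps.

1. Sort $V$ by nondecreasing $w_j/p_j$. Let $V_1$ be the shortest prefix with $p(V_1)\ge D+E$, and let $\lambda$ be the ratio of its last item.
2. Apply Lemma 4 to $V\setminus V_1$ with $k=\lceil D/P\rceil$.
3. Merge the result with Full$(V_1)$, using $u=E$.

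To verify this, let $p(I)\le D$ and $\Phi=V_1\setminus I$. Then

$$p(\Phi)=p(V_1)-p(I)+p(I\setminus V_1)\ge p(I\setminus V_1)+E .$$

Lemma 4 supplies a substitute $I'\cup\Phi'$ for $I\setminus V_1$. Full$(V_1)$ supplies one for $(I\cap V_1)\cup\Phi'$. Thus Cut adds at most $3E$ to the error of Full$(V_1)$. Apart from that call, it takes time $\tilde O(|V|+(q(1+D/E))^\rho)$.

Put $\zeta=E+2P$. Full$(V)$ distinguishes three cases.

1. If $p(V)\le4\zeta$ and $E\ge P$, use Lemma 5. The error is at most $p(V)\le12E$.
2. If $p(V)\le4\zeta$ and $E<P$, then $|V|\le12$. List all subsets.
3. If $p(V)>4\zeta$, run Cut$(V,p(V)/2)$ on the original items and on the mirrored items. Complement the entries of the second table, and pool the two tables.

The third case is correct because each subset or its complement has size at most $p(V)/2$. At the top level, we call Cut$(V,D)$ if $p(V)\ge D+E$, and Full$(V)$ otherwise.

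The first call to Full receives a set of size $p_0\le3D+E$. A call in the third case leads to two further calls to Full, each on a set $V_1$ satisfying

$$p(V_1)-2\zeta\le\tfrac12\bigl(p(V)-2\zeta\bigr).$$

The depth is therefore $O(\log U)$, and the total error is $\tilde O(E)$.

At depth $i$, there are at most $2^i$ calls. Each one in the third case has $p(V)\le2(p(V)-2\zeta)\le2^{1-i}p_0$. These calls thus have total size at most $2p_0$, and together they hold at most four times as many items as the first call. Each has $p(V)>4E$, so its own work, together with that of its children in the first two cases, takes time $\tilde O(|V|+(qp(V)/E)^\rho)$. Summing over calls and depths proves the bound. ■

## V. An Efficient Approximation Scheme

### A. Description

Let $E$ be $\epsilon R$ divided by a sufficiently large power of $\log U$, and let $v=\lfloor E/m\rfloor+1$. The algorithm (called "Refine") has five steps.

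1. Compute $W$, $a_j$, and $c_j$ as in Section III-B. Split the orders into $O(\log U)$ classes, in each of which the $c_j$ are all zero or lie in one interval $[\gamma,2\gamma)$.

2. Apply Lemma 2 to each class, with $\Gamma=\mathbb Z_R$, the elements $a_j\bmod R$, and $k=n$. Let $\mathcal X$ consist of the characters $x\mapsto qx/R$ with $1\le q<R/v$, and make all orders eligible. Call the resulting sets $B_0,\ldots,B_t$ *parts*.

3. For a part with character $x\mapsto qx/R$, let $r_j$ be an integer nearest to $qa_j/R$. Turn order $j$ into an item with label $r_j\bmod q$ and
$$p_j=qa_j-Rr_j,\qquad w_j=A(qc_j-p_j).$$
Apply Lemma 6 with size bound $LR$ and tolerance $qE$.

4. Give each entry $I$ of these tables the new label 0, the new size $p=a(I)\bmod R$, and the new weight $A(c(I)-p)$. Starting from $\{\emptyset\}$, merge all the tables with modulus 1 and $u=E$. The new sizes and weights are added as integers. Call the result $\mathcal L$.

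5. Return the cheapest of the nests $\emptyset$, $W$, and $W\triangle I$ for $I\in\mathcal L$.

The weights are integers because $Ac_j$ is an integer. Each entry also carries its totals of $a$, $c$, and the change in area, so it can be evaluated without listing its orders.

*Theorem 1:* Let the data be integers, let $0<\epsilon\le1$, and let $\rho$ be a convolution exponent. Refine runs in time $\tilde O(n+\epsilon^{-\rho})$. Its nest $X$ never costs more than that of Simple, and with high probability

$$C(X)-C(X^*)\le\epsilon\min\{R,\,C(X^*)\}.$$

Moreover, with high probability, for every integer $b\in[1,A]$ the cheapest nest $W\triangle I$ with $I\in\mathcal L$ is within $\epsilon R$ of the minimum of $C_b$. Its cost can be reported in time $\tilde O(1)$.

*Proof:* There are $\tilde O(1)$ classes and parts. Every character in Step 2 has $q<R/v<mR/E=\tilde O(1/\epsilon)$, so that step takes time $\tilde O(n+1/\epsilon)$. In Step 3, the parameter of Lemma 6 is

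$$Q'=q\left(1+\frac{LR}{qE}\right)=q+\frac{LR}{E}=\tilde O(1/\epsilon).$$

In Step 4, all sizes are $\tilde O(R)$, so each merge involves $\tilde O(1/\epsilon)$ cells. This proves the time bound. Step 5 includes both possible outputs of Simple.

Assume that all tables have their stated properties, which holds with high probability. We show that every set of orders can be replaced by a member of $\mathcal L$ with drift at most $\epsilon R$.

First, let $I$ be the portion of the set in one class, and suppose that $I$ is large. Choose a random union of bundles $J$ and a random $\eta\in[0,E]$ as in the proof of Lemma 4. Every nonzero character of $\mathbb Z_R$ has the form $x\mapsto\pm qx/R$ with $1\le q\le R/2$. The corresponding Fourier coefficient of $a(J)-\eta$ has modulus at most $2^{-m}$. This follows from (2) if $q<R/v$, and from the $m$ summands of $\eta$ otherwise.

Every residue therefore has probability at least $(1-R2^{-m})/R>0$. In particular, $a(J)\equiv a(I)+\eta$ for some choice of $J$ and $\eta$. Since $|I|\ge2|B|$, we also have $c(J)\le c(I)$. Thus $J$ replaces $I$ with drift $\eta\le E$. After these replacements, the portion in every class is flat and lies in the union of its parts.

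Second, let $I$ be the portion in one part. Since $|p_j|=R\|qa_j/R\|$, flatness gives $\sum_{j\in I}|p_j|\le LR$. The table from Step 3 therefore contains a $qE$-substitute $I'$. Summing the $r_j$ as integers, put

$$d=\frac{p(I')-p(I)}{q}=a(I')-a(I)-R\,\frac{r(I')-r(I)}{q}.$$

The labels agree modulo $q$, so $d$ is an integer congruent to $a(I')-a(I)$ modulo $R$. We have $|d|\le E$, and $w(I')\le w(I)$ says that $c(I')\le c(I)+d$. Thus $I'$ replaces $I$ with drift $d$.

Third, the size of an entry in Step 4 is congruent to its total of $a$ modulo $R$, and its weight is $A(c-p)$. A $2E$-substitute there is a replacement whose drift is the change in size, which is at most $2E$.

Altogether we make $\tilde O(1)$ replacements, each with drift at most $2E$. By the choice of $E$, the total drift is at most $\epsilon R$. By (1),

$$\min_{I\in\mathcal L}\phi_b(I)\le\min_I\phi_b(I)+\epsilon R\quad\text{for every }b. \tag{5}$$

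If $X^*$ is empty, Step 5 returns an optimal nest. Otherwise, $C(X^*)=\phi_0(W\triangle X^*)$ and $C(X^*)\ge R$. Since $C(W\triangle I)\le\phi_0(I)$ for every $I$, (5) gives the stated error bound.

For $b\ge1$, we have $C_b(W\triangle I)=\phi_b(I)$, so (5) applies directly. As $b$ runs from 1 to $A$, the cost of a fixed nest rises at most once, by $R$. Sort the entries by the point where it rises, placing last those for which it never does. Store prefix minima of the raised costs and suffix minima of the initial costs. A binary search then answers each query. ■

### B. Exact Solutions

The same tools give an alternative to the $O(nA)$ dynamic program of [1].

*Corollary 1:* For integer data, an optimal nest can be found with high probability in time $\tilde O(n+\min\{A,R\}^\rho)$.

*Proof:* If $R\le A$, apply Theorem 1 with $\epsilon=1/(2R)$. The error is an integer below 1, so it is zero.

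Otherwise, apply Lemma 5 with $q=A$, labels $O_j\bmod A$, and weights $AT_j$. Nests with the same label waste the same area, so a lightest one is cheapest once the setup is paid. Compare these at most $A$ nests with the empty nest. ■

For polynomially bounded data and $1<\rho<2$, the knapsack formulation in Section III-B and [5, Theorem 1.2] (see also [7]) already give the exponent $\max\{\rho,3/2\}+\delta$ for every fixed $\delta>0$. That reduction is deterministic. The gain in Corollary 1 is limited to removing $\delta$ and the threshold $3/2$ for nesting.

## VI. Conclusions

In the area model with integer data, the one-sheet error bound of [1] can be reduced to any fraction $\epsilon$ of a sheet in randomized time $\tilde O(n+\epsilon^{-\rho})$. Up to logarithmic factors, the effort spent on accuracy does not grow with the number of orders or sheets.

The Appendix shows that the exponent cannot be improved without faster convolution when answers are required for all committed areas. For a single nesting decision, we prove only that a smaller exponent would carry over to knapsack approximation.

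Unlike Simple, Refine is randomized, and its logarithmic factors are large. We have not tested it on production data. A deterministic version and a practical implementation remain to be developed.

## Appendix

This appendix gives two reductions to nesting. The first adapts the reductions from convolution to knapsack in [11, 15].

*Theorem 2:* Let $1\le\sigma\le2$.

(a) Suppose that in time $\tilde O((n+1/\epsilon)^\sigma)$ one can build a structure that, with high probability, reports $\min_XC_b(X)$ to within $\epsilon R$ for every integer $b\in[1,A]$, in time $\tilde O(1)$ per query. Then $\sigma$ is a convolution exponent.

(b) Suppose that a nest with error at most $\epsilon R$ for $C$ can be found in time $\tilde O(n+\epsilon^{-\sigma})$. Then 0-1 knapsack can be approximated to relative error $\epsilon$ within the same time bound.

*Proof:* (a) Let $x$ and $y$ be indexed by $0,\ldots,N-1$, with convolution $z$. By adding the same linear function of the index to both, we may assume that they are nonnegative and nondecreasing. Then $z$ is also nondecreasing.

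Choose an integer $K>x_{N-1}+y_{N-1}$. For each $i$, create two orders with

$$(F,O)=(4N+i,\ 2K+x_i)\quad\text{and}\quad(F,O)=(6N+i,\ 3K+y_i).$$

Let $A=6K$, $R=32N$, $S=0$, and $\epsilon=1/(3R)$. Rounding a reported value gives the exact optimum.

Query $b=K-\tau$, where $0\le\tau<K$. Every order has $F/O\le5N/(2K)$. A nest on $h\ge2$ sheets therefore saves at most $15Nh$ in separate costs. This is less than the cost $32N(h-1)$ of its additional sheets. An optimal nest thus uses one sheet, whose free area is $5K+\tau<6K$.

This area cannot hold three orders, or two orders of the second kind. A single order, or two orders of the first kind, saves less than $10N$. Hence, for $0\le l\le2N-2$, the optimal saving is at least $10N+l$ exactly when $x_i+y_j\le\tau$ for some $i+j\ge l$. By monotonicity, this is equivalent to $z_l\le\tau$. Binary search on $\tau$ recovers each $z_l$, and the total time is $\tilde O(N^\sigma)$.

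(b) Take a knapsack instance with capacity $t$, positive integer profits $F_j$, and positive integer weights $O_j\le t$. Let $\Lambda$ be its linear programming value, rounded up, so that $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$. Regard the items as orders, and put $A=t+1$, $R=5\Lambda$, and $S=0$. Add one order with area 1 and separate cost $3R$. Every nest with error at most $R$ includes this order.

A nest on $h\ge2$ sheets has area at most $2ht$, so its knapsack items save at most $2h\Lambda<(h-1)R$. Such a nest is improved by keeping only the added order. The one-sheet nests that contain the added order correspond exactly to the feasible packings. Nesting error $\epsilon R/10$ therefore yields a packing that loses at most $\epsilon\Lambda/2\le\epsilon\,\mathrm{OPT}$. ■
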